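# Two optimal rates for upper confidence bounds on the r-convexity index of a support

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $r_0$ be the largest $r$ for which the support $S\subset\mathbb R^d$ of a density is $r$-convex. Rodríguez-Casal and Saavedra-Nieves (2019) estimate $r_0$ by inverting a maximal spacing test, and they prove consistency. We determine how close to $r_0$ any procedure of this type can come when its level holds uniformly, for $d\ge2$. If the density has known positive lower and upper bounds on $S$, the optimal excess of an upper confidence bound for $r_0$ is of order $n^{-2/(d+3)}$. If only the lower bound is known, it is of order $n^{-4/(3d+4)}$, even when the true density is uniform. The two rates agree in the plane and differ in every higher dimension. The lower bounds hold at each fixed support whose index is attained at nondegenerate curvature maxima. The matching confidence bounds are valid for all compact supports and all sample sizes, and they attain these rates for nonconvex supports with $C^5$ boundary and bounded density. For uniform samples on a nondegenerate support, the excess of the maximal spacing selector is at least of order $(\log n/n)^{1/(2d)}$.

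## 1. Introduction

The extent of occurrence of a species is often reported as the convex hull of the sites where it has been recorded. This hull may cover seas or other regions that the species cannot occupy. The $r$-convex hull $C_r(\mathcal X_n)$ of the sample $\mathcal X_n$ avoids the problem, since it discards every ball of radius $r$ that contains no observation. Under rolling conditions it converges as fast as the convex hull does for smooth convex sets (Rodríguez-Casal, 2007). The best admissible radius is the shape index $r_0$, the largest $r$ for which the support $S$ is $r$-convex, and this index is unknown.

Rodríguez-Casal and Saavedra-Nieves (2016) selected the radius from uniform samples by means of the maximal spacings of Janson (1987). Rodríguez-Casal and Saavedra-Nieves (2019), referred to below as RS, extended the method to Lipschitz densities using results of Aaron et al. (2017). They test $r$-convexity for each $r$ and define $\hat r_0$ as the largest accepted value. Thus $\hat r_0$ is an asymptotic upper confidence bound for $r_0$. It is consistent, but no rate is given, and it is multiplied by a factor smaller than one before it is used to reconstruct $S$.

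For smooth sets, $r_0$ coincides with the reach (Cotsakis, 2022). Point estimation of the reach from a sample on a closed submanifold was studied by Aamari et al. (2019) and Berenfeld et al. (2022). Its minimax rates were found, up to logarithms, by Aamari et al. (2023). Closer to our problem, Cholaquidis et al. (2023) gave an estimator that eventually lies above the reach of a standard set, with excess of order almost $(\log n/n)^{1/(3d)}$. Cotsakis (2022) derived upper bounds for the reach and for $r_0$ from point clouds. These last two works assume little smoothness and do not determine the smallest possible excess. That functionals of this kind admit one-sided inference under weak assumptions is an idea of Donoho (1988).

In this work we find the smallest possible excess at smooth supports. It depends on a hypothesis that seems unrelated to the geometry, namely whether an upper bound for the density is known. The table gives the exponent of $1/n$ at a nondegenerate support with $C^5$ boundary and uniform density.

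| | general $d$ | $d=2$ | $d=3$ |
|---|---|---|---|
| maximal spacing selector (at best) | $1/(2d)$ | $1/4$ | $1/6$ |
| optimal, only a lower density bound known | $4/(3d+4)$ | $2/5$ | $4/13$ |
| optimal, both density bounds known | $2/(d+3)$ | $2/5$ | $1/3$ |

The exponents have a simple explanation. Near a curvature maximum, increasing the index by $h^2$ requires moving the boundary by $h^4$ on a patch of width $h$.

- A spherical spacing detects this change only when $h^4$ exceeds $(\log n/n)^{1/d}$.
- Counting points detects it when the displaced volume $h^{d+3}$ exceeds $1/n$.
- If the density may be large, a set with a larger index can touch $\partial S$ along a random oscillating ridge and carry the missing mass there. The patch then behaves like $h^{2-d}$ independent strips, and the ridge is revealed only when two observations share a strip. This requires $nh^{d+3}\gtrsim h^{(2-d)/2}$.

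Collision counts are a classical tool for testing discrete distributions (Goldreich and Ron, 2000; Paninski, 2008), and random convex sets have been used for lower bounds in convexity testing (Chen et al., 2017). To our knowledge, the ridge construction and the two rates are new.

The paper is organized as follows. Section 2 fixes the assumptions. Lower bounds are stated in Section 3, and the selectors that attain them in Section 4. Section 5 contains conclusions. Proofs are given in Section 6 and auxiliary results in Section 7.

## 2. Mathematical tools

Throughout, $d\ge2$ and $\mu$ is Lebesgue measure. Open and closed balls are written $B_r(x)$ and $B_r[x]$.

### 2.1. About the shape index and the geometric assumptions

The $r$-convex hull $C_r(K)$ is the complement of the union of all open balls of radius $r$ that miss $K$. A closed set $K$ is $r$-convex if $C_r(K)=K$, and it is then $r'$-convex for all $r'<r$. Its index is
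$$r_0(K)=\sup\{r>0:C_r(K)=K\},\qquad \sup\emptyset=0 .$$

A *$C^k$ domain* is the closure of a bounded open set with $C^k$ boundary. Its outer unit normal is $\nu$. A $C^2$ domain $S$ is $r$-convex if and only if $B_r(p+r\nu(p))\cap S=\emptyset$ for all $p\in\partial S$ (Cuevas et al., 2012; Rodríguez-Casal and Saavedra-Nieves, 2016). Hence a nonconvex $C^2$ domain is $r_0(S)$-convex, and
$$\frac1{r_0(S)}=\sup_{p\ne q\in\partial S}\frac{2\langle q-p,\nu(p)\rangle}{\|q-p\|^2}.\tag{1}$$

A *chart* at $p\in\partial S$ is a system of orthonormal coordinates $(z,t)$ with origin $p$ and last axis $\nu(p)$. We write $z=(x,y)\in\mathbb R\times\mathbb R^{d-2}$; when $d=2$ there is no $y$. Locally $S=\{t\le g(z)\}$, with $g(0)=0$ and $\nabla g(0)=0$. The normal curvature over $z$ in the direction of a unit vector $\xi=(\xi_x,\xi_y)$ is
$$k_g(z,\xi)=\frac{D^2g(z)[\xi,\xi]}{\omega(\nabla g(z),\xi)},\qquad \omega(\zeta,\xi)=(1+\|\zeta\|^2)^{1/2}(1+\langle\zeta,\xi\rangle^2).$$
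It is positive where $S$ is concave.

**Definition 2.1.** A nonconvex $C^2$ domain $S$ with index $r_0$ is *nondegenerate* if the following two conditions hold.

(N1) $p+2r_0\nu(p)\notin S$ for every $p\in\partial S$.

(N2) The normal curvature reaches $1/r_0$ only at finitely many points $p_1,\dots,p_J$. Each of them has a chart in which, for some $c_0>0$, all small $z$ and all unit $\xi$,
$$k_g(z,\xi)\le 1/r_0-c_0(\|z\|^2+\|\xi_y\|^2).$$

Condition (N1) says that the index is not set by a bottleneck. For a $C^4$ domain, (N2) holds if the largest principal curvature is simple and has a negative definite Hessian at its maxima.

An example is a ball with a hole $\{u:u^\top Hu<1\}$, where $H=\mathrm{diag}(a_i^{-2})$ and $a_1<\dots<a_d$. On the ellipsoid, the quotient in (1) equals $e^\top He/\|Hp\|$ with $e=(q-p)/\|q-p\|$. The normal curvature is the same expression with $e$ tangent. It follows that $r_0=a_1^2/a_d$, and that (N1) and (N2) hold with $J=2$.

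**Definition 2.2.** For $L\ge1$, let $\mathcal M_L$ be the class of $C^5$ domains $S\subset B_L[0]$ such that:

- $r_0(S)\le L$;
- balls of radius $1/L$ roll freely inside and outside $S$;
- in every chart, $S$ agrees with $\{t\le g(z)\}$ on $\{\|z\|\le1/L,\ |t|\le1/L\}$, and the derivatives of $g$ of order at most five have norm at most $L$.

Every nonconvex $C^5$ domain belongs to $\mathcal M_L$ for all large $L$. Bottlenecks and degenerate maxima are allowed in this class.

### 2.2. About the sampling model and upper confidence bounds

For $0<f_0<f_1\le\infty$, let $\mathcal P(f_0,f_1)$ be the set of distributions $P$ with compact support $S_P$ and a density satisfying $f_0\le f\le f_1$ almost everywhere on $S_P$. No shape condition is imposed. The sample $\mathcal X_n$ consists of $n$ independent draws from $P$.

**Definition 2.3.** A statistic $U$ with values in $[0,\infty]$ is an *upper confidence bound of level $1-\alpha$ on $\mathcal P$* if $P^n(U<r_0(S_P))\le\alpha$ for all $P\in\mathcal P$. Its *excess* is $U-r_0(S_P)$.

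### 2.3. About the maximal spacing selector

Let $f_n$ be a kernel density estimator. For $x\in C_r(\mathcal X_n)$, let $\hat f_n(x)$ be the largest value of $f_n$ at a sample point nearest to $x$. The statistic of RS is
$$\hat V_{n,r}=\sup\{\hat f_n(x)\,\mu(B_s[x]):B_s[x]\subset C_r(\mathcal X_n)\setminus\mathcal X_n\}.$$
Their selector is $\hat r_0=\sup\{r:\hat V_{n,r}\le c_{n,\alpha}\}$, where
$$nc_{n,\alpha}=\log n+(d-1)\log\log n+\log\beta-\log(-\log(1-\alpha))$$
and $\beta$ is Janson's constant.

We use the following theorem of Janson (1987). Let $P$ be uniform on a bounded set $S$ with $\mu(\partial S)=0$, and let $V_n$ be the supremum of $P(B)$ over balls $B\subset S\setminus\mathcal X_n$. Then $nV_n-\log n-(d-1)\log\log n-\log\beta$ converges in law to the standard Gumbel distribution.

## 3. Lower bounds for the excess

The first result concerns the existing selector.

**Proposition 3.1.** *Let $P$ be uniform on a nondegenerate set $S$ with index $r_0$. Let the kernel be a bounded probability density, with bandwidth of exact order $n^{-\zeta}$ for some $0<\zeta<1/d$. There is $c>0$ such that, for every fixed $\alpha\in(0,1)$,*
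$$\liminf_{n\to\infty}P^n\Big(\hat r_0\ge r_0+c\,(\log n/n)^{1/(2d)}\Big)\ge1-\alpha .$$
*If $\alpha=\alpha_n\to0$, this probability tends to one.*

The second result applies to all procedures.

**Theorem 3.2.** *Let $S$ be nondegenerate with index $r_0$. Let $P$ have support $S$ and a density $f$ with $0<f_0<\inf_Sf\le\sup_Sf<f_1<\infty$. For $\alpha,\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$.*

*(a) Every upper confidence bound $U$ of level $1-\alpha$ on $\mathcal P(f_0,f_1)$ satisfies*
$$P^n\big(U<r_0+c\,n^{-2/(d+3)}\big)\le\alpha+\gamma .$$

*(b) Every upper confidence bound $U$ of level $1-\alpha$ on $\mathcal P(f_0,\infty)$ satisfies*
$$P^n\big(U<r_0+c\,n^{-4/(3d+4)}\big)\le\alpha+\gamma .$$

**Remark 3.3.** Given a test of $r$-convexity of level $\alpha$, put $U=r$ if it rejects and $U=\infty$ otherwise. This is an upper confidence bound. Hence no such test has power above $\alpha+\gamma$ at $P$ when $r$ lies below the thresholds of Theorem 3.2.

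**Remark 3.4.** The theorem remains true if coverage is required only under the hypotheses of RS, that is, two-sided rolling and a Lipschitz density, with no prescribed constants other than the density bounds. Indeed, all the competing supports in the proof are $C^2$ domains. Their densities are $L^1$ limits of admissible Lipschitz densities on the same supports, and for fixed $n$ coverage passes to such limits.

## 4. Selectors that attain the lower bounds

**Theorem 4.1.** *Let $0<f_0<f_1<\infty$, $L\ge1$ and $\alpha,\gamma\in(0,1)$. There are statistics $U_a$, $U_b$ and constants $C$, $n_0$, depending only on these quantities and on $d$, with the following properties.*

*(i) For every $n$, $U_a$ is an upper confidence bound of level $1-\alpha$ on $\mathcal P(f_0,f_1)$, and $U_b$ is one on $\mathcal P(f_0,\infty)$.*

*(ii) If $n\ge n_0$, $P\in\mathcal P(f_0,f_1)$ and $S_P\in\mathcal M_L$, then*
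$$P^n\big(U_a\le r_0(S_P)+Cn^{-2/(d+3)}\big)\ge1-\gamma,\qquad P^n\big(U_b\le r_0(S_P)+Cn^{-4/(3d+4)}\big)\ge1-\gamma .$$

Together with Theorem 3.2, this identifies both optimal rates at every nondegenerate $C^5$ domain. Smoothness is not needed for coverage, and neither is the bound $f_1$ in the case of $U_b$.

### 4.1. Construction

It is enough to treat a sample of size $2n$. We split it into a pilot sample $\mathcal X'$ and a test sample $\mathcal X''$, each of size $n$. For $n<n_0$ both statistics are set to $\infty$. We call the constructions of $U_a$ and $U_b$ cases (a) and (b).

An integer $m\ge3$ and a number $\Lambda\ge1$ will be fixed in the proof. Let $\kappa=d+3$ in case (a) and $\kappa=(3d+4)/2$ in case (b). Choose $h$, with $1/h$ an integer, such that $\Lambda\le nh^\kappa\le2\Lambda$. Put
$$b=(\log^2n/n)^{1/(d+4)},\qquad \eta=b^5,\qquad w=(\log^2n/n)^{1/(d+1)} .$$
Comparing exponents gives
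$$\eta=o(h^4),\qquad h^2=o(w),\qquad w=o(h),\qquad\text{and in case (b)}\quad w=o(h^{3/2}).\tag{2}$$

*Step 1: a pilot set.* Let $\delta_T$ be the signed distance to $\partial T$, negative inside $T$. The functions $\delta_T$, $T\in\mathcal M_L$, are totally bounded in the uniform norm on $B_L[0]$. Partition $\mathcal M_L$ into finitely many parts of diameter at most $\eta$ in this norm, and take in each part a set that minimizes $r_0$ up to $h^2$. This gives a finite family $\mathcal N$ such that every $S\in\mathcal M_L$ has some $T\in\mathcal N$ with
$$\sup_{B_L[0]}|\delta_T-\delta_S|\le\eta,\qquad r_0(T)\le r_0(S)+h^2 .\tag{3}$$

We say that $T$ *fits* if the following conditions hold.

(F1) $\delta_T(X)\le\eta$ for all $X\in\mathcal X'$.

(F2) Every point of $T$ is within $2b$ of $\mathcal X'$.

(F3) For every $p\in\partial T$, some $X\in\mathcal X'$ has $\|X-p\|\le2b$ and $|\delta_T(X)|\le2\eta$.

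(F4) For every $p\in\partial T$, some $X\in\mathcal X'$ has $\|X-p\|\le2w$ and $|\delta_T(X)|\le2w^2$.

If no member of $\mathcal N$ fits, return $\infty$. Otherwise let $T$ be a fitting member with the least index, and put
$$\rho=r_0(T),\qquad r=\rho+\Gamma h^2,\qquad \Gamma=C_1m^2,$$
where $C_1=C_1(d,L)$ is given by Lemma 7.5.

*Step 2: two thin layers.* By Lemma 7.1 there is $p\in\partial T$ at which either a normal curvature equals $1/\rho$ (the *curvature case*), or $p+2\rho\nu(p)\in\partial T$ (the *bottleneck case*). Take a chart of $T$ at $p$. In the curvature case, let the $x$-axis be the direction of curvature $1/\rho$. These choices are made in advance for each member of $\mathcal N$. With $Q=[0,h]^{d-1}$, define
$$W=\{z\in Q,\ h^4\le t-g(z)\le2h^4\},\qquad A=\{z\in Q,\ -2h^4\le t-g(z)\le-h^4\}.$$
Both layers have volume $h^{d+3}$.

Divide the range of $x$ into $m$ equal intervals $I_i$, and the range of $y$ into $M=h^{2-d}$ cubes $D_j$ of side $h^2$. The layer $A$ is then partitioned into $mM$ *cells* $A\cap\{x\in I_i,\ y\in D_j\}$.

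*Step 3: verification.* Let $N=1+\lceil(6M\log(1/\alpha))^{1/2}\rceil$.

- Put $U_a=r$ if $\mathcal X''$ misses $W$ and has at least $f_0\Lambda/2$ points in $A$.
- Put $U_b=r$ if $\mathcal X''$ misses $W$, has at least $N$ points in $A$, and the first $N$ of them lie in different cells.

Otherwise return $\infty$.

### 4.2. Consequences for the support estimator

If coverage is required only asymptotically at each fixed distribution, as in RS, the constants need not be known. At nondegenerate smooth supports the resulting selector needs no shrinkage factor.

**Corollary 4.2.** *Let $\ell_n\to\infty$ with $\ell_n\le\log n$. There is a selector $\tilde r_n$, depending only on the sample, $d$ and $(\ell_n)$, with the following properties. Let $P$ have compact support $S$ and a density bounded away from zero and infinity on $S$.*

*(i) $P^n(\tilde r_n\ge r_0(S))\to1$.*

*(ii) If $S$ is a nonconvex $C^5$ domain, then $P^n(\tilde r_n\le r_0(S)+\ell_nn^{-2/(d+3)})\to1$.*

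*(iii) If $S$ is also nondegenerate, the Hausdorff distance satisfies $d_H(S,C_{\tilde r_n}(\mathcal X_n))=O_P((\log n/n)^{2/(d+1)})$.*

## 5. Conclusions and open problems

At nondegenerate $C^5$ supports the maximal spacing selector can be improved by a power of $n$. Theorems 3.2 and 4.1 give the exact order of the best improvement among procedures of uniform level. Further smoothness of the true support does not help, because Theorem 3.2 also applies to analytic sets such as the example in Section 2.1. For $d\ge3$, an upper bound on the density is worth a further power of $n$.

The lower bounds concern confidence bounds and tests, and they do not restrict point estimators without a coverage guarantee. The search in Step 1 is not computationally practical, so an efficient version would be useful. We have not determined the optimal excess for boundaries less smooth than $C^5$, nor the transition between the two rates when $f_1$ grows with $n$.

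## 6. Proofs

In the proofs of Proposition 3.1 and Theorem 3.2, constants may depend on $S$ and $f$. Fix a smooth function $\chi:\mathbb R^{d-1}\to[0,1]$ that equals one on $B_1[0]$ and vanishes outside $B_2(0)$. We use the perturbations
$$v_+(z)=h^2\chi(z/h)(4h^2-x^2),\qquad v_s(z)=-h^2\chi(z/h)(x-s(y))^2,$$
where $s$ is smooth and
$$|s|\le3h,\qquad\|\nabla s\|\le C/h,\qquad\|D^2s\|\le C/h^3 .\tag{4}$$
Differentiation shows that both satisfy the hypotheses of Lemma 7.2, with a constant independent of $h$. So there are $\epsilon,c>0$ with the following property. For small $h$, replacing $g$ by $g+\epsilon v$ in each of the $J$ charts gives a $C^2$ domain $S^v$ with
$$r_0(S^v)\ge r_0+ch^2 .\tag{5}$$
Moreover,
$$S^{v_s}\subset S\subset S^{v_+},\qquad 0\le v_+\le4h^4,\qquad -25h^4\le v_s\le0 .$$

### Proof of Proposition 3.1

Let $h^4=\vartheta(\log n/n)^{1/d}$, with $\vartheta>0$ small, and let $r=r_0+ch^2$. By (5), $C_r(\mathcal X_n)\subset S^{v_+}$. It suffices to show that $\limsup P^n(\hat V_{n,r}>c_{n,\alpha})\le\alpha$.

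Apply Bernstein's inequality conditionally on $X_i$ and take a union bound over $i$. With probability tending to one,
$$\max_if_n(X_i)\le(1+\log^{-2}n)/\mu(S).$$
On this event, rejection implies that $S^{v_+}$ contains a closed ball $B$, free of sample points, with
$$\mu(B)/\mu(S)=c_{n,\alpha}/(1+\log^{-2}n)=c_{n,\alpha}-o(1/n).$$
Its radius $R_n$ is deterministic and of exact order $(\log n/n)^{1/d}$. By Janson's theorem, the probability that such a ball exists inside $S$ tends to $\alpha$.

If $B\not\subset S$, its centre is within $Ch$ of some $p_j$. The concentric ball of radius $R_n-4\epsilon h^4$ lies in $S$, because its upward translate by $4\epsilon h^4$ lies in $B\subset S^{v_+}$. Fix an $\epsilon h^4$-net of $\bigcup_jB_{Ch}(p_j)$ with $O(h^{-3d})=O(n^{3/4})$ points. Some point of the net is then the centre of an empty ball of radius $R_n-5\epsilon h^4$ contained in $S$.

For small $\vartheta$ and large $n$, such a ball has probability at least $\frac78\log n/n$. So this case has probability $O(n^{3/4-7/8})\to0$. The last assertion follows because $c_{n,\alpha}$ decreases in $\alpha$. ∎

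### Proof of Theorem 3.2

Let $G=\{U<r_0+ch^2\}$, with $c$ as in (5).

**(a)** Take $s=0$, and let $P'$ be $P$ conditioned on $S^{v_s}$. Since $P(S\setminus S^{v_s})\le Ch^{d+3}$, we have $P'\in\mathcal P(f_0,f_1)$ for small $h$. By (5), $(P')^n(G)\le\alpha$. Hence $P^n(G)\le\alpha+Cnh^{d+3}$, and it remains to choose $h=(\gamma/(Cn))^{1/(d+3)}$.

**(b)** For $d=2$ the claim follows from (a), so let $d\ge3$.

*The random ridge.* Let $\phi_j(y)=\phi(y/h^2-j)$, $j\in\mathbb Z^{d-2}$, be a smooth partition of unity, with $\phi\ge0$ supported in $[-1,1]^{d-2}$. Let the $\theta_j$ be independent and uniform on $[-3h,3h]$, and put
$$s(y)=\sum_j\theta_j\phi_j(y).$$
This function satisfies (4). Use independent copies in the $J$ charts, and write $S_\theta=S^{v_s}$. Up to a null set, $S\setminus S_\theta$ lies in the set $\Sigma$ given in each chart by
$$\|z\|\le2h,\qquad 0<g(z)-t\le25\epsilon h^4 .$$

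Let $\pi(q)=\Pr(q\in S_\theta)$. We claim that, for $q=(z,g(z)-\tau)\in\Sigma$,
$$\pi(q)\ge c'(\tau/h^4)^{1/2}.\tag{6}$$
Indeed, $q\in S_\theta$ whenever $|s(y)-x|\le\ell$, where $\ell=(\tau/(\epsilon h^2))^{1/2}\le5h$. At most $2^{d-2}$ weights $\phi_i(y)$ are nonzero, and the largest, $\phi_j(y)$, is at least $2^{2-d}$. With probability bounded below, all the other relevant $\theta_i$ lie within $2^{1-d}h$ of $x$. Given such values, the equation $s(y)=x$ has a solution $\theta_j^*$ within $h/2$ of $x$. The interval $\theta_j^*\pm\ell/10$ lies in $[-3h,3h]$ and has probability $\ell/(30h)$. When $\theta_j$ belongs to it, $|s(y)-x|\le\ell$. This proves (6).

In particular, the integral of $1/\pi$ over each vertical segment of $\Sigma$ is at most $Ch^4$.

*The competing densities.* Define
$$f_\theta=f\,\mathbb I_{S_\theta}/\pi,\qquad Z=\int f_\theta-1 .$$
Almost everywhere, $\mathbb Ef_\theta=f$, $f_\theta\ge f$ on $S_\theta$, and $f_\theta=f$ outside $\Sigma$. Therefore $\mathbb EZ=0$ and $|Z|\le Ch^{d+3}$. For small $h$, the distribution $P_\theta$ with density $f_\theta/(1+Z)$ belongs to $\mathcal P(f_0,\infty)$ and has support $S_\theta$. By (5), $P_\theta^n(G)\le\alpha$ for every $\theta$.

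Only $O(h^{2-d})$ of the $\theta_j$ affect $Z$. Changing one of them changes $Z$ by at most
$$Ch\cdot h^{2(d-2)}\cdot h^4=Ch^{2d+1}.$$
The bounded differences bound for the moment generating function (McDiarmid, 1989) gives
$$\mathbb E(1+Z)^n\le\mathbb Ee^{nZ}\le\exp(Cn^2h^{3d+4}).$$

*Comparison with $P^n$.* Let $F$ be the event that no two observations lie in $\Sigma$, in the same chart, with $\|y-y'\|_\infty\le2h^2$. Then
$$P^n(F^c)\le Cn^2h^{d+3}h^{2d+1}=Cn^2h^{3d+4}.$$
For $(q_1,\dots,q_n)\in F$, the variables $f_\theta(q_i)$ depend on disjoint sets of the $\theta_j$. Hence $\mathbb E\prod_if_\theta(q_i)=\prod_if(q_i)$ almost everywhere on $F$. By Fubini's theorem,
$$P^n(G\cap F)=\mathbb E\big[(1+Z)^nP_\theta^n(G\cap F)\big]\le\alpha\exp(Cn^2h^{3d+4}).$$
Choose $h$ so that $n^2h^{3d+4}$ is a sufficiently small constant. Then $P^n(G)\le\alpha+\gamma$, and $h^2$ is of exact order $n^{-4/(3d+4)}$. ∎

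### Proof of Theorem 4.1

We choose first $m$, then $\Lambda$, and finally $n_0$. Put $l_\alpha=\log(1/\alpha)$.

*Coverage.* Let $P$ belong to the relevant class and have support $K$. Condition on $\mathcal X'$, which lies in $K$ almost surely. The statistic can fall below $r_0(K)$ only if some $T$ fits, $r<r_0(K)$, and the verification succeeds. If $r<r_0(K)$, then $K$ is $r$-convex and Lemma 7.5 applies.

If $nf_0\,\mu(K\cap W)\ge l_\alpha$, then $\mathcal X''$ misses $W$ with probability at most $\alpha$. So assume from now on that
$$n\mu(K\cap W)<l_\alpha/f_0 .\tag{7}$$

In case (a), Lemma 7.5(i) and (7) bound the expected number of test points in $A$ by
$$f_1\big(2\Lambda/m+3m\,l_\alpha/f_0\big).$$
This is at most $\alpha f_0\Lambda/2$ if $m\ge8f_1/(\alpha f_0)$ and $\Lambda\ge12mf_1l_\alpha/(\alpha f_0^2)$. By Markov's inequality, the verification then succeeds with probability at most $\alpha$.

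In case (b), suppose that $K$ meets more than $3M$ cells. Lemma 7.5(ii) and the bound $w\le h^{3/2}$ give
$$n\mu(K\cap W)\ge c\,m^{-2}nh^{5+3(d-2)/2}=c\,m^{-2}nh^\kappa\ge c\Lambda/m^2 .$$
For large $\Lambda$ this contradicts (7). So $K$ meets at most $3M$ cells.

Given that at least $N$ test points fall in $A$, the cells of the first $N$ are independent and identically distributed, with at most $3M$ possible values. By Maclaurin's inequality, the probability that they are all different is largest for the uniform law. It is therefore at most $\exp(-N(N-1)/(6M))\le\alpha$. This proves (i).

*Excess.* Let $P\in\mathcal P(f_0,f_1)$ have support $S\in\mathcal M_L$. For large $n$, the event $\mathcal E$ of Lemma 7.3 has probability at least $1-\gamma/2$. On $\mathcal E$ some member of $\mathcal N$ fits, and
$$r\le r_0(S)+(1+\Gamma)h^2 .$$
Since $\eta=o(h^4)$, the same lemma gives $W\cap S=\emptyset$ and $A\subset S$. Thus $\mathcal X''$ misses $W$ almost surely, and its number of points in $A$ is binomial with mean at least $f_0nh^{d+3}$.

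In case (a) this mean is at least $f_0\Lambda$. By Chebyshev's inequality, the verification fails with probability at most $4/(f_0\Lambda)$, which is at most $\gamma/2$ for large $\Lambda$.

In case (b) we have $N\le C_\alpha\sqrt M$, where $C_\alpha$ depends only on $\alpha$. Each cell has conditional probability at most $f_1/(f_0mM)$ given $A$. So two of the first $N$ points share a cell with probability at most $C_\alpha^2f_1/(2f_0m)$, which is at most $\gamma/4$ for large $m$. The mean number of points in $A$ is at least
$$f_0\Lambda h^{d+3-\kappa}=f_0\Lambda\sqrt M .$$
For large $\Lambda$ this exceeds $2N$, and fewer than $N$ points occur with probability at most $4/(f_0\Lambda)\le\gamma/4$.

In both cases $h^2\le(2\Lambda/n)^{2/\kappa}$, which proves (ii). ∎

### Proof of Corollary 4.2

Let $U^{(k)}$ be the statistic $U_a$ for $f_0=\alpha=\gamma=1/k$ and $f_1=L=k$. Denote its constants by $C(k)$ and $n_0(k)$. Choose $k_n\to\infty$ so slowly that eventually $n\ge n_0(k_n)$ and $C(k_n)\le\ell_n$. Then $\tilde r_n=U^{(k_n)}$ satisfies (i) and (ii).

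For (iii), define $h$ by $ch^2=\ell_nn^{-2/(d+3)}$, with $c$ as in (5). With probability tending to one,
$$C_{r_0}(\mathcal X_n)\subset C_{\tilde r_n}(\mathcal X_n)\subset S^{v_+}.$$
Every point of $S^{v_+}$ is within $4\epsilon h^4=o(n^{-2/(d+1)})$ of $S$.

For the other direction, let $r'\le r_0$ be a radius that rolls on both sides of $\partial S$. Theorem 3 of Rodríguez-Casal (2007) gives $d_H(S,C_{r'}(\mathcal X_n))=O_P((\log n/n)^{2/(d+1)})$. Since $C_{r'}(\mathcal X_n)\subset C_{r_0}(\mathcal X_n)$, the result follows. ∎

## 7. Auxiliary results

The first lemma is a one-sided version of Theorem 3.4 in Aamari et al. (2019).

**Lemma 7.1.** *Let $S$ be a nonconvex $C^2$ domain and $\rho=r_0(S)$. All normal curvatures are at most $1/\rho$. There is $p\in\partial S$ at which either some normal curvature equals $1/\rho$, or $q=p+2\rho\nu(p)$ belongs to $\partial S$ and $\nu(q)=-\nu(p)$.*

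*Proof.* The first assertion follows from (1). Take a maximizing sequence in (1) that converges to $(p,q)$. If $p=q$, Taylor's formula gives a normal curvature equal to $1/\rho$ at $p$.

Suppose that $p\ne q$ and that all normal curvatures at $p$ are smaller than $1/\rho$. The differential at $p$ of the map $o(p')=p'+\rho\nu(p')$ is then an automorphism of the tangent space. We have $\|o(p')-q\|\ge\rho$ for all $p'\in\partial S$, with equality at $p'=p$. Hence $o(p)-q$ is parallel to $\nu(p)$, and so $q=p+2\rho\nu(p)$. The ball $B_\rho(o(p))$ misses $S$ and touches it at $q$, which gives $\nu(q)=-\nu(p)$. ∎

**Lemma 7.2.** *Let $S$ be nondegenerate and $a\ge1$. There are $\epsilon,c,h_0>0$ such that the following holds for $h\le h_0$. In each of the $J$ charts, let $v$ be a $C^2$ function supported in $\|z\|\le2h$ with*
$$|v|\le ah^4,\quad\|\nabla v\|\le ah^2,\quad|v_{xx}|\le ah^2,\quad\|v_{xy}\|\le ah,\quad\|v_{yy}\|\le a,$$
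*and with $v_{xx}\le-2h^2$ on $\|z\|\le h$. Then the domain $S^v$ obtained by replacing $g$ by $g+\epsilon v$ has $r_0(S^v)\ge r_0+ch^2$.*

*Proof.* On $\|z\|\le2h$ we have $\nabla g=O(h)$ and $\nabla v=O(h^2)$. The perturbation therefore changes $\omega$ by $O(h^3)$, and
$$k_{g+\epsilon v}(z,\xi)=k_g(z,\xi)+\epsilon D^2v[\xi,\xi]/\omega+O(h^3),\qquad1\le\omega\le2 .$$
Since $2ah\|\xi_y\|\le h^2+a^2\|\xi_y\|^2$, there is a constant $C_a$ such that
$$D^2v[\xi,\xi]\le\begin{cases}-h^2+C_a\|\xi_y\|^2,&\|z\|\le h,\\ C_a(h^2+\|\xi_y\|^2),&h\le\|z\|\le2h.\end{cases}$$
Take $\epsilon\le\min\{1,c_0/(2C_a)\}$. By (N2), the perturbed curvatures are at most $1/r_0-c'h^2$ on $\|z\|\le2h$ for small $h$. The same bound holds on the rest of the boundary, by (N2) and compactness. Hence all normal curvatures of $S^v$ are at most $1/(r_0+ch^2)$ for some $c>0$.

Suppose that $\rho_h=r_0(S^v)<r_0+ch^2$ along a sequence $h\to0$. By Lemma 7.1 there are $p_h,q_h\in\partial S^v$ with $q_h=p_h+2\rho_h\nu_{S^v}(p_h)$. The boundaries converge to $\partial S$ in $C^1$. Along a subsequence, $p_h\to p\in\partial S$ and $\rho_h\to\rho\le r_0$, with $p+2\rho\nu(p)\in\partial S$.

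The value $\rho=r_0$ contradicts (N1), and $0<\rho<r_0$ contradicts $r_0$-convexity. If $\rho=0$, the boundaries have arbitrarily short chords in the normal direction. This is impossible, because near $p$ they are graphs with uniformly small slope. ∎

In the remaining lemmas the notation is that of Section 4.1 and $n$ is large. The constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $d$ and $L$. The next lemma is a variant of the usual polynomial argument for smooth boundaries (see Korostelev and Tsybakov, 1993).

**Lemma 7.3.** *Let $P\in\mathcal P(f_0,\infty)$ have support $S\in\mathcal M_L$. There is an event $\mathcal E$, determined by $\mathcal X'$, whose probability tends to one uniformly in $P$, and on which the following holds.*

*(i) Any $T\in\mathcal N$ satisfying (3) fits.*

*(ii) In any chart of any fitting $T$, the set $S$ agrees with $\{t\le G(z)\}$ on $\{\|z\|\le c,\ |t|\le c\}$, where $|G-g|\le C\eta$.*

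*Proof.* Let $\mathcal E$ be the event that (F2)–(F4) hold for $S$ itself with all tolerances halved. For $(s,s')=(b,\eta)$ or $(w,w^2)$ and $p\in\partial S$, the set
$$\{q\in S:\|q-p\|\le s/2,\ |\delta_S(q)|\le s'\}$$
has volume at least $cs^{d-1}s'=c\log^2n/n$. The same lower bound holds for $S\cap B_{b/2}(q)$ when $q\in S$. A union bound over nets of polynomial size shows that the probability of $\mathcal E$ tends to one uniformly. Part (i) follows from (3) and the triangle inequality.

For (ii), conditions (F1) and (F2) give $d_H(S,T)\le2b$ on $\mathcal E$. Let $p\in\partial T$ and $\nu=\nu_T(p)$. Let $p'$ be a point of $S$ nearest to $p+\nu/(2L)$. Then
$$\|p'-p-\nu/(2L)\|\le1/(2L)+2b,\qquad\|p'-p-\nu/L\|\ge1/L-2b .$$
Squaring and eliminating $\langle p'-p,\nu\rangle$ gives $\|p'-p\|=O(\sqrt b)$. Since $\nu_S(p')$ points from $p'$ to $p+\nu/(2L)$, also $\|\nu_S(p')-\nu\|=O(\sqrt b)$. By the implicit function theorem, $S=\{t\le G(z)\}$ on a cylinder of fixed size in the chart of $T$ at $p$. The derivatives of $G$ up to order five are bounded by $C$.

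Put $u=G-g$ and restrict $z$ to a slightly smaller fixed ball. By (F3) and $\mathcal X'\subset S$, the ball $B_{2b}[z]$ contains a point where $u\ge-C\eta$. By $\mathcal E$ and (F1), it also contains a point where $u\le C\eta$. By continuity it contains a point where $|u|\le C\eta$.

Let $\Pi$ be the Taylor polynomial of $u$ of degree four at a point $z_0$. Let $\|\Pi\|$ be its uniform norm on $B_{Db}[z_0]$, where $D\ge2$. By equivalence of norms on polynomials, $\|\nabla\Pi\|\le C_d\|\Pi\|/(Db)$ on this ball. Every point of the ball is within $4b$ of a point of the ball where $|u|\le C\eta$. Therefore
$$\|\Pi\|\le C\eta+CD^5b^5+4C_d\|\Pi\|/D .$$
Taking $D=\max\{2,8C_d\}$ gives $|u(z_0)|\le\|\Pi\|\le C\eta$. ∎

The last two lemmas are deterministic. They assume no regularity of $K$ other than $r$-convexity.

**Lemma 7.4.** *Suppose that $T$ fits, and that $\Gamma$ exceeds a constant depending only on $d$ and $L$. Let $K\supset\mathcal X'$ be $r$-convex, and let $q=(z_q,t_q)\in W\setminus K$. Then the curvature case holds, and there is a $C^2$ function $\psi$ on $Q$ such that:*

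*(i) $\psi(z_q)<2h^4$, and $\psi(z)\ge-2h^4$ whenever $(z,t)\in K\cap A$;*

*(ii) $\|\nabla\psi(z_q)\|\le Cw$;*

*(iii) $\psi_{xx}\le-c\,\Gamma h^2$, $\|\psi_{xy}\|\le Ch$ and $\|\psi_{yy}\|\le C$ on $Q$.*

*Proof.* For large $n$ we have $1/L\le r\le2L$. Since $K$ is $r$-convex, some ball $B_r(o)$ contains $q$ and misses $K$. We first locate its centre. Put $p'=(z_q,g(z_q))$ and $\nu'=\nu_T(p')$, and write
$$o-p'=\lambda\nu'+e,\qquad e\perp\nu' .$$
By (2), $\|q-p'\|\le w^2$, so $\|o-p'\|^2\le r^2+Cw^2$. Every $X\in\mathcal X'$ has $\|X-o\|\ge r$, and hence
$$2\langle X-p',o-p'\rangle\le\|X-p'\|^2+Cw^2 .\tag{8}$$

If $e\ne0$, apply (F4) at the point of $\partial T$ whose tangential displacement from $p'$ is $4we/\|e\|$. The resulting $X$ satisfies
$$\|X-p'\|\le Cw,\qquad\langle X-p',\nu'\rangle=O(w^2),\qquad\langle X-p',e\rangle\ge2w\|e\| .$$
Then (8) gives $\|e\|\le Cw$.

Applying (F4) at $p'$ gives $r^2\le(|\lambda|+Cw^2)^2+Cw^2$, so $|\lambda|=r+O(w^2)$. If $\lambda$ were negative, $B_r(o)$ would contain the ball of radius $1/(4L)$ about $p'-\nu'/(2L)\in T$. This contradicts (F2). Thus
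$$o=p'+(r+O(w^2))\nu'+e,\qquad\|e\|\le Cw .\tag{9}$$
In the chart at $p$ we have $\|z_q\|\le Ch$, and $w\le h$. So $o=(o_z,o_t)$ with $\|o_z\|\le Ch$ and $o_t=r+O(h^2)$.

In the bottleneck case, apply (F4) at $(0,2\rho)$, where the tangent plane is horizontal. This gives a pilot point $X=(O(w),\,2\rho+O(w^2))$, and
$$\|X-o\|^2\le(2\rho-r)^2+Ch^2=r^2-4\rho\Gamma h^2+Ch^2 .$$
For large $\Gamma$ this is smaller than $r^2$, a contradiction. So the curvature case holds.

Let $\sigma(z)=o_t-(r^2-\|z-o_z\|^2)^{1/2}$ describe the lower hemisphere, and put $\psi=\sigma-g$. The point $q$ lies strictly above this hemisphere, and the points of $K\cap A$ lie on or below it. This gives (i). By (9), $\nabla\sigma(z_q)=\nabla g(z_q)+O(w)$, which is (ii).

On $Q$ we have $D^2\sigma=I/r+O(h^2)$. The $x$-axis is a direction of maximal curvature at $p$, so $g_{xy}(0)=0$ and $g_{xy}=O(h)$ on $Q$. Let $e_x$ be its unit vector. The function $z\mapsto k_g(z,e_x)$ has bounded second derivatives and attains its maximum $1/\rho$ at the origin. Hence
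$$g_{xx}\ge k_g(z,e_x)\ge1/\rho-Ch^2\quad\text{on }Q .$$
Finally, $1/\rho-1/r\ge\Gamma h^2/(2L^2)$. For large $\Gamma$ these bounds give (iii). ∎

**Lemma 7.5.** *There is $C_1=C_1(d,L)$ such that the following holds for $\Gamma=C_1m^2$ and large $n$. Suppose that $T$ fits and that $K\supset\mathcal X'$ is $r$-convex. Then:*

*(i) $\mu(K\cap A)\le h^{d+3}/m+3m\,\mu(K\cap W)$;*

*(ii) if $K$ meets more than $3M$ cells, then $\mu(K\cap W)\ge c\,m^{-2}h^5(h^3/w)^{d-2}$.*

*Proof.* Consider two points of $K\cap A$ over $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$. Assume that $x_2-x_1\ge h/m$ and that $y_1,y_2$ lie in the same cube $D_j$. Let $(x,\bar y(x))$ parametrize the segment $[z_1,z_2]$.

We claim that, for a small $c_1=c_1(d,L)$, the set $K$ contains every $q\in W$ such that
$$x_q\text{ is in the middle third of }[x_1,x_2],\qquad\|y_q-\bar y(x_q)\|\le c_1h^4/w .\tag{10}$$

Suppose that such a point $q$ is not in $K$, and take $\psi$ from Lemma 7.4. Put $\varphi(s)=\psi(z_1+s(z_2-z_1))$. Since $h/m\le x_2-x_1\le h$ and $\|y_2-y_1\|\le\sqrt d\,h^2$,
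$$\varphi''\le-(c\,\Gamma/m^2-C)h^4\le-45h^4$$
when $C_1$ is large. Also $\varphi(0),\varphi(1)\ge-2h^4$. Therefore $\varphi\ge3h^4$ on $[1/3,2/3]$.

On the other hand, Taylor's formula in $y$ at $z_q$ gives
$$\psi(x_q,\bar y(x_q))<2h^4+Cc_1h^4+Cc_1^2h^8/w^2\le3h^4$$
for small $c_1$, because $h^4\le w^2$. This contradiction proves the claim.

For (i), fix $y$. If the $x$-projection of the section of $K\cap A$ at $y$ has diameter less than $h/m$, this section has area at most $h^5/m$. Otherwise it has area at most $h^5$, and the claim with $y_1=y_2=y$ shows that the section of $K\cap W$ has area at least $h^5/(3m)$. Integrating over $y$ proves (i).

For (ii), call $j$ active if $K$ meets at least three cells over $D_j$. Two of these cells have nonadjacent intervals, so the claim applies. Since $c_1h^4/w\le h^2$, the points of $W$ with $y\in D_j$ that satisfy (10) have volume at least
$$c\,(h/m)\,(h^4/w)^{d-2}\,h^4 .$$
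These sets are disjoint for different $j$. If $K$ meets more than $3M$ cells, then more than $M/m$ indices are active. Summing over them and using $M=h^{2-d}$ proves (ii). ∎
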